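# MINIMAX-OPTIMAL REGRET WITH RARELY UPDATED LINEAR RULES: THE VALUE OF RANDOMIZATION IN LINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How simple can the deployed policy of a rarely updated linear contextual bandit be? How many updates does randomization within a batch save? We study dimension $d$, at most $K$ actions per round, and oblivious adversarial contexts, and write $q=\min\{d,\log K\}$. Our algorithm `SALT` attains the minimax regret $\mathcal O(\sqrt{dqT\log(1+T/d)})$ while always acting greedily with respect to **one weight vector**, which changes $\mathcal O(d\log(1+T/d))$ times on every sample path. For long horizons, no learner deploying deterministic policies of any form can use fewer updates, up to constants. If a policy may randomize among $m$ actions, the optimal number of updates is $\Theta(d\log T/m)$ for all $m$ up to order $\log q/\log\log q$, and mixtures of $m$ linear rules attain it. Further randomization can save at most a factor of order $\log\log q$. The upper bound rests on a Gaussian information inequality for $m$ frozen samples and on a size-biased schedule for deploying them.

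## 1 INTRODUCTION

In limited-update linear contextual bandits, a fixed policy serves all contexts that arrive between two updates (Abbasi-Yadkori et al., 2011; Ruan et al., 2021). For oblivious adversarial contexts, `GATE` (Anonymous, 2026) attains minimax regret up to constants with roughly $d\log T/\log q$ updates. Determinant doubling uses $d\log T$.

This count ignores what is deployed. A `GATE` policy stores several matrices, runs an elimination cascade, and draws fresh Gaussian vectors in every round that reaches its later layers. The saving of $\log q$ comes from an inequality about those draws. The simplest policy for a linear model instead stores a vector $w$ and selects $\arg\max_a x_a^\top w$. Such a *linear rule* has no uncertainty bonus and is fixed before its contexts arrive. It can therefore reject an informative action indefinitely.

This leads to two questions:

1. *Can rarely updated linear rules attain minimax regret under adversarial contexts?*
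2. *Is randomization necessary for the $\log q$ saving, and how much of it is needed?*

**Our contributions.** We answer both with `SALT` (Shadow-Alarmed Linear Trials) and a matching lower bound.

- **One weight vector suffices.** Linear rules attain constant-factor minimax regret with $\mathcal O(d\log(1+T/d))$ updates (Theorem 1). To our knowledge, this pair of guarantees was not known for deterministic policies of any form.
- **Randomization is necessary for the saving.** Policies supported on $m$ actions need $\Omega(d\log T/m)$ updates, even with immediate rewards (Theorem 2). For $m=1$, this exceeds the best previous lower bound by a factor $\log q$ and is tight.
- **Very little randomization is enough.** Mixing $m$ linear rules divides the update count by $m$, until it reaches that of `GATE` at $m\asymp\log q/\log\log q$. Thus $\mathcal O(\log\log K)$ vectors suffice to match `GATE`.
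- **A finite-sample information inequality.** Lemma 1 bounds Gaussian width by the information in $m$ frozen draws.

## 2 RELATED WORK

Throughout, put
$$q=\min\{d,\log K\},\qquad \gamma=d\log(1+T/d),\qquad \ell=\log(2+q).$$

**Batched learning and limited adaptivity.** Table 1 lists the closest guarantees. Separating data into layers goes back to Auer (2002) and Chu et al. (2011). We also use `GATE`'s rule that a layer refreshes only at its own request. Our lower bound follows the multiscale constructions of Li et al. (2024), Ruan et al. (2021), and Anonymous (2026), and adds a rank argument that detects the support size of a policy. Jin (2026) tracks Gaussian posterior precision in a lower bound for adaptive contexts. In multi-armed bandits, deterministic policies are known to need more switches than randomized ones (Simchi-Levi & Xu, 2019; see the discussion in Ruan et al., 2021).

Table 1: Orders of regret and updates under oblivious adversarial contexts. The first three rows use the bounds reported by Anonymous (2026).

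| Algorithm | Deployed policy | Regret | Updates |
|---|---|---|---|
| RS-OFUL | optimistic, deterministic | $d\sqrt T\log(1+T/d)$ | $\gamma$ |
| RarelySwitch-SupLinUCB | elimination cascade | $\sqrt{dT}\log(dKT)\log T\log d$ | $d\log T\log d$ |
| `GATE` | randomized cascade | $\sqrt{qT\gamma}$ | $\gamma\log(2+\ell)/\ell$ |
| `SALT`, $m=1$ | one vector | $\sqrt{qT\gamma}$ | $\gamma$ |
| `SALT` | $m$ vectors | $\sqrt{qT\gamma}$ | $\gamma/m+\gamma\log(2+\ell)/\ell$ |

**Gaussian methods.** Linear Thompson sampling (Agrawal & Goyal, 2013) uses a new linear rule in each round. For a fixed action set, Gopalan (2026) obtains $\mathcal O(d\sqrt T)$ regret by sampling around an estimate from the previous stage, again with a new draw per round. Our Lemma 3 adapts his convexity argument. Our Lemma 1 is modeled on the additive Gaussian-max inequality of Anonymous (2026).

**Lazy online learning.** Controlling the marginal law of a decision while rarely changing it is the idea behind the lazy algorithms of Kalai & Vempala (2005) and Geulen et al. (2010). Our schedule must also ensure that the deployed rules collect information.

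## 3 PRELIMINARIES AND MAIN RESULTS

### 3.1 Model and feedback protocol

Round $t$ offers an indexed set $\mathcal A_t$ of at most $K$ vectors in $\mathbb R^d$. Playing $X_t\in\mathcal A_t$ generates the reward $X_t^\top\theta_\star+\eta_t$. Let $h_t(w)=\max_{x\in\mathcal A_t}x^\top w$, and let $x_t(w)$ be the maximizer of smallest index. Define
$$x_t^\star=x_t(\theta_\star),\qquad \Delta_t(x)=(x_t^\star-x)^\top\theta_\star,\qquad R_T=\sum_{t\le T}\Delta_t(X_t).$$

**Assumption 1.** *The parameter and all action sets are chosen in advance and lie in the Euclidean unit ball. The noises are independent, centered, and 1-sub-Gaussian.*

The horizon is divided into batches. Each batch uses one kernel, which maps the current action set to a distribution over its indices. After each round, a monitor may end the batch using past contexts, actions, revealed rewards, and private randomness. The pending rewards are then revealed, and a new kernel is chosen before the next context. We write $S_T$ for the number of these updates.

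**Definition 1 (Policy classes).** *A learner has support $m$ if each of its kernels gives positive probability to at most $m$ indices of each action set. It is $m$-linear if each kernel plays $x_t(w)$, with $w$ uniform in a fixed list of at most $m$ vectors.*

An $m$-linear learner has support $m$. For $m=1$ the deployed policies are deterministic, although the learner may choose them at random.

### 3.2 Upper bounds and their optimality

**Theorem 1 (Regret and updates of linear rules).** *Under Assumption 1, for all $d,T,m\ge1$ and $K\ge2$, `SALT` is $m$-linear and satisfies*
$$\mathbb ER_T=\mathcal O\big(\sqrt{qT\gamma}\big),\qquad S_T=\mathcal O\Big(\frac\gamma m+\frac{\gamma\log(2+\ell)}{\ell}\Big)\quad\text{pathwise},$$
*with universal constants.*

This regret is minimax-optimal up to constants for $d\ge2$ and $T\ge d^{2+\delta}$, with $\delta>0$ fixed (Anonymous, 2026, Proposition 1).

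**Theorem 2 (Update lower bound for bounded support).** *Fix $\delta,C_{\rm reg}>0$. There are $c,T_0>0$ such that the following holds for all $d,K\ge2$, $m\ge1$, and $T\ge\max\{d^{2+\delta},T_0\}$. Every support-$m$ learner with worst-case expected regret at most $C_{\rm reg}\sqrt{qT\gamma}$ satisfies*
$$\mathbb ES_T\ge c\,\frac{d\log T}{m}$$
*on some instance. This remains true if the monitor sees all rewards immediately.*

**Corollary 1 (The value of randomization).** *In the range of Theorem 2, take $C_{\rm reg}$ at least the constant in Theorem 1. For $1\le m\le\lceil\ell/\log(2+\ell)\rceil$, the optimal number of updates is $\Theta(d\log T/m)$, both for support-$m$ learners and for $m$-linear learners.*

`SALT`'s monitor evaluates rules that were not deployed. For $m=1$, it must look beyond the played actions.

**Proposition 1 (Played actions are not enough).** *Suppose a 1-linear learner observes only the features and rewards of its played actions, and $\mathbb ES_T\le S$ on every instance. Then its worst-case expected regret is at least $\frac14\lfloor T/(2S+1)\rfloor$.*

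**Scope.** Unrestricted learners need $\Omega(d\log T/\ell)$ updates at the same regret level when $d\ge4$ and $T\ge\max\{d^{2+\delta},16C_{\rm reg}^2dq\gamma\}$ (Anonymous, 2026, Theorem 2). In that range, Theorem 1 is therefore within $\mathcal O(\log(2+\ell))$ of optimal for every $m$ beyond Corollary 1. We do not close this gap, which `GATE` shares. We treat expected regret with a known horizon, and our constants are large.

## 4 ALGORITHM: SALT

### 4.1 Design principles

A Gaussian perturbation of an estimate explores well on average, but one frozen draw may collect nothing. `SALT` therefore evaluates fresh draws on contexts that have already passed. It deploys a draw with probability proportional to the information it would have collected, and withdraws it once a fixed information quota is met. Informative draws enter more often and leave sooner. These effects cancel, so the law of the deployed draw remains dominated by its original law.

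### 4.2 Algorithm description

If $T<d$, never update. Then $\gamma\ge T\log2$, and $R_T\le2T$ proves Theorem 1. Assume henceforth that $T\ge d$. Replacing $m$ by $\min\{m,\lfloor1+\ell\rfloor\}$ does not change the order of the claimed bound, so assume also that $m\le1+\ell$.

**Parameters.** For $j\ge1$, set
$$\lambda_j=(6/5)^{j-1},\quad p_j=e^{-8\lambda_j},\quad\beta_j=18e^{\lambda_j},\quad z_j=\min\{m\lambda_j,\ \ell+\lambda_j\}\ge m.$$
There are $L=\min\{j:e^{\lambda_j}\ge T\}$ layers, and larger indices are coarser. Put
$$n_j=\lfloor10\gamma/z_j\rfloor+1,\qquad N_\star=\Big\lceil8\Big(\sum_{j\le L}n_j+\log T\Big)\Big\rceil.$$

**Snapshots.** Layer $j$ stores $(\bar V_j,\hat\theta_j)$, initially $(I,0)$. A refresh sets $\bar V_j=I+X^\top X$ and $\hat\theta_j=\bar V_j^{-1}X^\top r$, where $X,r$ contain all features and rewards assigned to that layer. Set $\hat\theta_{L+1}=0$.

**Candidates.** A candidate is $\omega=(\rho,g_1,\dots,g_m)$, with independent $g_i\sim N(0,I_d)$ and an independent scale satisfying $\mathbb P(\rho=2^k)=\frac78 8^{-k}$ for $k\ge0$. Call its law $\mu$. In layer $j$, it defines the rules
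$$w_{j,i}(\omega)=\hat\theta_{j+1}+\rho\beta_j\bar V_j^{-1/2}g_i,\qquad i\le m,$$
always evaluated with the current snapshots.

**Shadow scores.** For $G\succeq0$ with $G\ne0$, let $\Lambda_z(G)$ be the unique $u>0$ satisfying $\log\det(I+G/u)=z$. Set $\Lambda_z(0)=0$. Thus $1/\Lambda_z(G)$ repetitions of $G$ increase the log determinant by $z$. A candidate's score is
$$s_{j,t}(\omega)=\Lambda_{z_j}\Big(\frac1m\sum_{i\le m}y_iy_i^\top\Big),\qquad y_i=\bar V_j^{-1/2}x_t(w_{j,i}(\omega)).$$
Since $\log(1+\operatorname{tr}G)\le\log\det(I+G)\le\operatorname{tr}G$, we have
$$e^{-z}\operatorname{tr}G\le\Lambda_z(G)\le\operatorname{tr}G/z.\tag{1}$$
In particular, scores lie in $[0,1]$.

**Algorithm 1 (`SALT`).** Each layer is *waiting*, *testing*, or *resting*. All start waiting. In round $t$:

1. Let $J_t$ be the largest testing layer, or $0$ if there is none.
2. If $J_t=0$, play $x_t(\hat\theta_1)$. If $J_t=j\ge1$, play $x_t(w_{j,i}(\omega_j))$ for a uniform $i\le m$, and assign the observation to layer $j$.
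3. If $J_t=j\ge1$, add $s_{j,t}(\omega_j)$ to that layer's counter. If the counter reaches $1$, the layer starts resting.
4. For each $j\ge\max\{1,J_t\}$, draw a fresh $\omega\sim\mu$ and raise an *alarm* with probability $p_js_{j,t}(\omega)$. On an alarm:
   - a waiting layer stores $\omega_j=\omega$, zeroes its counter, and starts testing;
   - any other layer requests a refresh and starts waiting.
5. If a state changed and $t<T$, end the batch and refresh the requesting layers only.

After $3N_\star$ updates, keep the current kernel for all remaining rounds.

The kernel in Step 2 changes only at Step 5, so `SALT` is $m$-linear. It accesses $\mathcal A_t$ only through linear maximization.

## 5 REGRET AND POLICY UPDATE ANALYSIS

We analyze the process without the cap on updates, and account for the cap in Section 5.3.

### 5.1 A few frozen draws carry the information

**Lemma 1 (Finite-sample Gaussian information inequality).** *Let $f(g)=\max_{a\le K}(b_a+y_a^\top g)$ on $\mathbb R^d$, and let $y(g)$ be the vector $y_a$ of the first maximizer. Put $\varphi=\mathbb Ef(g)-f(0)$ for standard Gaussian $g$. For independent standard Gaussians $g_1,\dots,g_m$ and every $z>0$,*
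$$\varphi^2\le2^{11}m\big(qe^{2z/m}+e^z\big)\ \mathbb E\,\Lambda_z\Big(\frac1m\sum_{i\le m}y(g_i)y(g_i)^\top\Big).$$

The factor in parentheses stays of order $q$ up to $z\approx\min\{m,\log q\}$. This is the log-determinant progress that one update can buy. Appendix A gives the proof.

### 5.2 Size-biased entry and a fixed quota cancel

Give each layer its own random seeds. Draw independent copies $\eta_{t,0},\dots,\eta_{t,L}$ of $\eta_t$, and use copy $J_t$ in round $t$. This preserves the law of the process, because $J_t$ is determined before the round.

Let $\mathcal T_j=\{t:J_t\le j\}$, and let $\mathcal C_j$ be generated by the seeds and noise copies of all layers above $j$. Algorithm 1 has two structural properties:

- **(P1)** The set $\mathcal T_j$ and the centers $\hat\theta_{j+1,t}$ are $\mathcal C_j$-measurable, because no layer is affected by a finer one.
- **(P2)** Layer $j$'s alarms, played features, refresh times, and the set $\mathcal T_{j-1}$ are determined by $\mathcal C_j$ and its own seeds, because none uses $\hat\theta_j$. They are therefore independent of its own noise copies.

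An *epoch* of layer $j$ starts when that layer starts waiting. It is *completed* at its second alarm. Its *gain* is the resulting increase in $\log\det\bar V_j$. Call an epoch *wasted* if it is completed with gain below $z_j/10$.

**Lemma 2 (Trial law).** *Condition on $\mathcal C_j$ and on the seeds used by layer $j$ before an epoch starts. For a later round $t\in\mathcal T_j$, let $P_t$ be the probability that the layer is still waiting in this epoch at round $t$. Then*
$$\mathbb P(\text{layer $j$ is testing in this epoch at round $t$},\ \omega_j\in d\omega)\le3p_jP_t\,\mu(d\omega).\tag{2}$$
*Moreover, the epoch is wasted with probability at most $4/5$.*

Appendix B gives the proof.

### 5.3 A constant fraction of epochs make progress

A layer's total gain is at most $\gamma$, by the trace–determinant inequality. At most one of its epochs is incomplete. Hence at most $n_j$ of its epochs are not wasted.

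Let $N_j$ count the epochs it starts. Lemma 2 gives $\mathbb EN_j/5\le n_j$. Write $\bar s_{j,t}=\int s_{j,t}\,d\mu$. Each epoch has at most two alarms, so
$$p_j\,\mathbb E\sum_{t\in\mathcal T_j}\bar s_{j,t}\le2\,\mathbb EN_j\le10n_j.\tag{3}$$

List all epochs by decreasing layer and then by time. Pad the list with dummy entries that are not wasted. Given its predecessors, each entry is not wasted with probability at least $1/5$. If $Z$ counts such entries among the first $N_\star$, then
$$\mathbb Ee^{-Z}\le\big(1-(1-e^{-1})/5\big)^{N_\star}\le e^{-N_\star/8}.$$
The event $\sum_jN_j\ge N_\star$ implies $Z\le\sum_jn_j$, so it has probability at most $1/T$. Each epoch causes at most three updates. The cap therefore matters with probability at most $1/T$ and adds at most $2$ to the expected regret.

It remains to bound $N_\star$. Only $\mathcal O(\log(2+\ell))$ layers have $\lambda_j\le\ell$, and the remaining terms below decay geometrically. Thus
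$$\sum_j\frac1{z_j}\le\sum_j\frac1{m\lambda_j}+\sum_j\frac1{\ell+\lambda_j}=\mathcal O\Big(\frac1m+\frac{\log(2+\ell)}\ell\Big).$$
For $T\ge d$, we also have
$$L+\log T=\mathcal O\big((1+\log d)\log(1+T/d)\big)=\mathcal O(\gamma/\ell).$$
Since $S_T\le3N_\star$, this proves the pathwise part of Theorem 1.

### 5.4 Estimation errors contract across layers

Define the convex, even, nonnegative function
$$\Psi_t(e)=\max_{x\in\mathcal A_t}\big\{|(x-x_t^\star)^\top e|-\Delta_t(x)\big\}.$$
It vanishes at zero, so $\Psi_t(ae)\le a\Psi_t(e)$ for $a\in[0,1]$.

**Lemma 3 (Convexity bounds).** *Suppress $t$ and let $c=\theta_\star+e$. For every $\xi\in\mathbb R^d$,*
$$\Delta(x(c+\xi))\le\Psi(2e)+2(x(c+\xi)-x^\star)^\top\xi,\tag{4}$$
$$2\Psi(\xi/2)\le h(c+\xi)+h(c-\xi)-2h(c)+3\Psi(e).\tag{5}$$
*For a ridge estimate $\hat\theta$ with deterministic design $V=I+X^\top X$ and noise as in Assumption 1,*
$$\mathbb E\Psi(2(\hat\theta-\theta_\star))\le\mathbb E\Psi(6V^{-1/2}g),\qquad g\sim N(0,I_d).\tag{6}$$

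Appendix C gives the proof. For $t\in\mathcal T_j$, define
$$F_{j,t}(\rho)=\mathbb E_g\,h_t\big(\hat\theta_{j+1,t}+\rho\beta_j\bar V_{j,t}^{-1/2}g\big)-h_t(\hat\theta_{j+1,t}),\qquad\bar F_{j,t}=\mathbb E_\rho F_{j,t}(\rho).$$
The function $F_{j,t}$ is convex, even, and zero at zero. The law of $\rho$ therefore gives
$$F_{j,t}(1)\le\bar F_{j,t},\qquad\mathbb E_\rho F_{j,t}(2\rho)\le8\bar F_{j,t},\qquad\mathbb E\rho^2=7/4.\tag{7}$$
Put $\mathcal R=\sqrt{qT\gamma}$ and
$$W_j=\frac1{\beta_j}\mathbb E\sum_{t\in\mathcal T_j}\bar F_{j,t},\qquad E_j=\mathbb E\sum_{t\in\mathcal T_{j-1}}\Psi_t\big(2(\hat\theta_{j,t}-\theta_\star)\big).$$

**Widths.** For fixed $\rho$, apply Lemma 1 to $f(g)=h_t(\hat\theta_{j+1,t}+\rho\beta_j\bar V_{j,t}^{-1/2}g)/(\rho\beta_j)$. Its factor is
$$\Gamma_j=2^{11}m(qe^{2z_j/m}+e^{z_j})=\mathcal O(mqe^{2\lambda_j}).$$
Cauchy–Schwarz over $\rho$ gives $\bar F_{j,t}/\beta_j\le(\frac74\Gamma_j\bar s_{j,t})^{1/2}$. Also $mn_j\le10\gamma+m=\mathcal O(\gamma)$. Cauchy–Schwarz over rounds and (3) now give, for a universal $C_1\ge1$,
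$$W_j\le\sqrt{\tfrac74\,\Gamma_jT\cdot10n_j/p_j}\le C_1e^{5\lambda_j}\mathcal R.\tag{8}$$

**Errors.** By (P2), we may condition on $\mathcal C_j$ and layer $j$'s seeds and apply (6). Take $e=\hat\theta_{j+1,t}-\theta_\star$ and $\xi=\beta_j\bar V_{j,t}^{-1/2}g$. Since $\beta_j\ge12$, (5) gives
$$\mathbb E_g\Psi_t(6\bar V_{j,t}^{-1/2}g)\le\frac{12}{\beta_j}\mathbb E_g\Psi_t(\xi/2)\le\frac{12}{\beta_j}F_{j,t}(1)+\frac9{\beta_j}\Psi_t(2e).$$
Sum over $\mathcal T_{j-1}\subseteq\mathcal T_j$ to obtain
$$E_j\le12W_j+\tfrac12e^{-\lambda_j}E_{j+1}.$$
We have $E_{L+1}\le2T\le24C_1e^{5\lambda_{L+1}}\mathcal R$ and $5\lambda_{j+1}=6\lambda_j$. Downward induction yields
$$E_j\le24C_1e^{5\lambda_j}\mathcal R.\tag{9}$$

**Regret.** By (4) with $\xi=0$, the rounds with $J_t=0$ cost at most $E_1$ in expectation.

For trials, take $c=\hat\theta_{j+1,t}$ and $\xi=\rho\beta_j\bar V_{j,t}^{-1/2}g$. We have $\mathbb E\xi=0$ and
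$$x_t(c+\xi)^\top\xi\le h_t(c+2\xi)-h_t(c+\xi).$$
By (4) and (7), a rule drawn under $\mu$ has expected gap at most $\Psi_t(2e)+16\bar F_{j,t}$. Gaps are nonnegative, so we may integrate them against (2). Summing over epochs, whose waiting rounds are disjoint, bounds the expected regret of layer $j$'s trials by
$$3p_j(E_{j+1}+16\beta_jW_j)=\mathcal O(e^{-2\lambda_j}\mathcal R),$$
using (8) and (9). These terms sum to $\mathcal O(\mathcal R)$, which completes the proof of Theorem 1. ∎

### 5.5 Small supports require many updates

The hard instance repeats a hypercube of dimension about $q$ at several scales. On a repeated action set, a support-$m$ kernel measures at most $m$ linear functionals. Each scale of each coordinate group therefore needs order $q/m$ updates.

**Proposition 2 (Regret at a given update budget).** *Let $d,K\ge2$, and let a support-$m$ learner with immediate rewards satisfy $\mathbb ES_T\le S$ on every instance. If an integer $J\ge1$ satisfies $J\ge2^{22}mS/d$ and $T\ge d^2J2^J$, then its worst-case expected regret is at least*
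$$2^{-21}\sqrt{dqJT}\,\Big(\frac T{d^2J}\Big)^{1/(2J)}.$$

Appendix D proves this, deduces Theorem 2, and proves Proposition 1.

## A THE FINITE-SAMPLE INFORMATION INEQUALITY

We use the Gaussian Poincaré inequality, $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ for Lipschitz $f$ (Boucheron et al., 2013). Here $\nabla f(g)=y(g)$ almost everywhere. Write
$$v=\mathbb E\|y(g)\|^2,\qquad G=\frac1m\sum_iy(g_i)y(g_i)^\top.$$
By Jensen's inequality, $\varphi\ge0$.

If $\varphi^2\le2^{10}mv$, then (1) gives $\mathbb E\Lambda_z(G)\ge e^{-z}v$, which proves Lemma 1. Assume therefore that $\varphi^2>2^{10}mv$.

**One draw escapes any small subspace.** Fix an orthogonal projector $P$ of rank at most $m$. Let $u_a$ be the unit vector along $(I-P)y_a$, or zero if that vector vanishes. Put $Z=\max_a(u_a^\top g)_+$. Then
$$\mathbb EZ\le\min\{\sqrt d,\sqrt{2\log(K+1)}\}\le2\sqrt q.$$
Consider three events:

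- $f(g)-f(0)\ge\varphi/2$. By Poincaré and Chebyshev, it fails with probability at most $4v/\varphi^2\le2^{-8}$.
- $\|y(g)\|\,\|Pg\|\le\varphi/4$. The product has mean at most $\sqrt{mv}\le\varphi/32$, so this fails with probability at most $1/8$.
- $Z\le8\sqrt q$. This fails with probability at most $1/4$.

With probability at least $1/2$ all three hold, and then
$$\varphi/2\le f(g)-f(0)\le y(g)^\top g\le\varphi/4+8\sqrt q\,\|(I-P)y(g)\|.$$
Consequently
$$\mathbb P\Big(\|(I-P)y(g)\|^2\ge\frac{\varphi^2}{2^{10}q}\Big)\ge\frac12.\tag{10}$$

**Successive draws give new directions.** Let $P_i$ project onto the span of $y(g_1),\dots,y(g_{i-1})$. Apply (10) to $g_i$ and $P_i$, conditionally on the earlier draws. The number of successful indices stochastically dominates $\mathrm{Bin}(m,1/2)$. It is therefore at least $m/2$ with probability at least $1/2$.

Set $u=\varphi^2e^{-2z/m}/(2^{10}mq)$ and $M_i=I+\sum_{k<i}y(g_k)y(g_k)^\top/(mu)$. Since $M_i^{-1}\succeq I-P_i$, the matrix determinant lemma gives
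$$\det(I+G/u)\ge\prod_{i\le m}\Big(1+\frac{\|(I-P_i)y(g_i)\|^2}{mu}\Big).$$
Each successful index contributes a factor of at least $e^{2z/m}$. Thus $\Lambda_z(G)\ge u$ with probability at least $1/2$, and $\mathbb E\Lambda_z(G)\ge u/2$. This proves Lemma 1. ∎

## B THE LAW AND PROGRESS OF A TRIAL

Drop the index $j$, and number the rounds of $\mathcal T_j$ from the start of the epoch. By (P1), the functions $s_t(\cdot)$ computed with this epoch's snapshot are deterministic under the conditioning. Until the epoch ends, alarms are independent with probabilities $\alpha_t=p\bar s_t\le p$. Hence $P_t=\prod_{k<t}(1-\alpha_k)$.

### B.1 Domination

Candidate $\omega$ is tested in round $t$ exactly when it raised the only earlier alarm and has not yet met its quota. The density of this event with respect to $\mu$ is
$$\sum_{i<t}p\,s_i(\omega)\,\mathbf 1\Big\{\sum_{i<k<t}s_k(\omega)<1\Big\}\prod_{k<t,\ k\ne i}(1-\alpha_k).$$
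The indices satisfying the indicator form a final segment of $\{1,\dots,t-1\}$. Their scores sum to at most $2$: the first is at most $1$, and the rest sum to less than $1$. Each product is at most $P_t/(1-p)$. The density is therefore at most $2pP_t/(1-p)\le3pP_t$, proving (2).

### B.2 Progress

By (2), the probability of an alarm in a testing round is at most $\sum_t3pP_t\alpha_t\le3p$. Every other completed epoch has met its quota.

Condition on the alarms and candidates of such an epoch. This fixes the trial rounds and their score matrices $G_t$, while the indices of the played rules remain independent and uniform. The total score $s=\sum_ts_t$ is at least one. With $G=\sum_tG_t$, concavity of the log determinant gives
$$\log\det(I+G)\ge\log\det(I+G/s)\ge\sum_{t:s_t>0}\frac{s_t}s\log\det(I+G_t/s_t)=z.$$

Let $y_t=\bar V^{-1/2}X_t$ and $M_t=I+\sum_{k<t}y_ky_k^\top$, summing over trial rounds. Let $M$ be the final matrix, so that the gain is $D=\log\det M$. Put $Y_t=y_t^\top M_t^{-1}y_t\in[0,1]$. Its mean given the earlier indices is $\bar Y_t=\operatorname{tr}(M_t^{-1}G_t)$. We have
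$$\sum_tY_t\le2\sum_t\log(1+Y_t)=2D,$$
$$\sum_t\bar Y_t\ge\operatorname{tr}(M^{-1}G)\ge\log\det(M+G)-D\ge z-D.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\sum_t(\bar Y_t/2-Y_t)\le1$. Therefore $\mathbb Ee^{z/2-5D/2}\le1$, and $\mathbb P(D<z/10)\le e^{-z/4}$.

As $z\ge1$, the epoch is wasted with probability at most $3e^{-8}+e^{-1/4}<4/5$. This proves Lemma 2. ∎

## C CONVEXITY BOUNDS

**Proof of (4).** For $x=x(c+\xi)$, optimality gives $\Delta(x)\le(x-x^\star)^\top(e+\xi)$. Double this inequality, subtract $\Delta(x)$, and use the definition of $\Psi(2e)$.

**Proof of (5).** Fix an action $x$. Evaluating the two maxima at $x$ and $x^\star$, in the better order, gives
$$h(c+\xi)+h(c-\xi)\ge|(x-x^\star)^\top\xi|+(x-x^\star)^\top c+2(x^\star)^\top c.$$
The definition of $\Psi$ gives
$$(x-x^\star)^\top c\ge-2\Delta(x)-\Psi(e),\qquad(x^\star)^\top c\ge h(c)-\Psi(e).$$
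Substitute these bounds and maximize over $x$.

**Proof of (6).** Let $\zeta\sim N(0,1)$. We use Theorem 1 of Zhang (2026): if $\eta$ is centered and 1-sub-Gaussian, then $\mathbb E\phi(\eta)\le\mathbb E\phi(\sqrt{\pi/2}\,\zeta)$ for every convex $\phi$.

The ridge identity $\hat\theta-\theta_\star=-V^{-1}\theta_\star+V^{-1}X^\top\eta$ implies
$$\Psi(2(\hat\theta-\theta_\star))\le\tfrac12\Psi(4V^{-1}\theta_\star)+\tfrac12\Psi(4V^{-1}X^\top\eta).$$
For the first term, Jensen's inequality, evenness, and $\mathbb E|\zeta|=\sqrt{2/\pi}$ give
$$\Psi(4V^{-1}\theta_\star)\le\mathbb E\Psi\big(4\sqrt{\pi/2}\,\zeta V^{-1}\theta_\star\big).$$
For the second, apply the scalar comparison to one noise coordinate at a time. Both resulting Gaussian vectors have covariance at most $8\pi V^{-1}\preceq36V^{-1}$, because $\theta_\star\theta_\star^\top\preceq V$ and $X^\top X\preceq V$. The expectation of a convex function of a centered Gaussian is monotone in its covariance. This proves Lemma 3. ∎

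## D LOWER BOUNDS

### D.1 Construction for Proposition 2

Set
$$r=\min\{\lfloor\log_2K\rfloor,d-1\},\quad B=\Big\lfloor\frac d{r+1}\Big\rfloor,\quad N=\Big\lfloor\frac T{BJ}\Big\rfloor,\quad v=\Big(\frac{d^2J}T\Big)^{1/(2J)}.$$
Then $r\ge q/2$, $Br\ge d/4$, $NBJ\ge T/2$, and $v^2\le1/2$.

Let $\sigma_j=2^{-10}v^{j-1}/\sqrt d$ for $j\le J$, and let $\sigma_{J+1}=0$. Use $B$ disjoint groups of $r+1$ coordinates. For each group $b$, draw independent vectors
$$\xi_{b,j}\sim N\big(0,(\sigma_j^2-\sigma_{j+1}^2)I_{r+1}\big),\qquad j\le J.$$
On that group, $\theta_\star$ equals $\sum_j\xi_{b,j}$. Unused coordinates are zero. The event $\mathcal E=\{\|\theta_\star\|\le1\}$ fails with probability at most $\mathbb E\|\theta_\star\|^2\le2^{-20}$.

Process the groups in order, each through $J$ stages of $N$ rounds. In stage $(b,j)$, choose $U\in\mathbb R^{(r+1)\times r}$ with orthonormal columns orthogonal to $\sum_{i<j}\xi_{b,i}$, as a measurable function of that sum. Repeatedly offer the $2^r\le K$ actions
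$$v^{J-j}Uu,\qquad u\in\{\pm r^{-1/2}\}^r,$$
supported on group $b$. Offer zero vectors in any remaining rounds, and use $N(0,1)$ noise. On $\mathcal E$, every realization satisfies Assumption 1. For the analysis, we also run the learner off $\mathcal E$.

Put $Z=\sigma_j^{-1}\sum_{i\ge j}\xi_{b,i}\sim N(0,I_{r+1})$. Action $u$ has mean $a\,u^\top U^\top Z$, where
$$a=v^{J-j}\sigma_j=2^{-10}v^{-1}\sqrt{dJ/T}.$$

### D.2 Few kernels reveal few directions

Let $\kappa=\lfloor2^{-17}r/m\rfloor$. Call an update *internal* if it falls between two rounds of the same stage.

Fix a round $t$ of stage $(b,j)$. Let $\tau$ be the first round of this stage before which $\kappa$ internal updates have occurred in it, or $t$ if that is earlier. Let $\tilde u$ be the action chosen by the kernel in force at round $\tau$, using the action seed of round $t$. If the stage has at most $\kappa$ internal updates, then $\tilde u$ is the action actually played in round $t$.

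Condition on all learner seeds, on the other groups, and on $\xi_{b,i}$ for $i<j$. All contexts through this stage are now fixed, and $Z$ is still standard Gaussian. The actions and $\tau$ are determined by earlier rewards. The likelihood of the history before $\tau$ is therefore a product of Gaussian reward densities, and the posterior of $Z$ is
$$N\big(\hat Z,(I+H_0+H_1)^{-1}\big).$$
Here $H_0$ and $H_1$ sum $\sigma_j^2X_sX_s^\top$ over the earlier stages of group $b$ and over the current stage before $\tau$, respectively.

The earlier stages satisfy
$$\operatorname{tr}H_0\le Na^2\frac{v^2}{1-v^2}\le2^{-19}\frac dB\le2^{-17}r.$$
The current stage has used at most $\kappa$ kernels before $\tau$, so $\operatorname{rank}H_1\le\kappa m\le2^{-17}r$.

Use $I-(I+H)^{-1}\preceq H$ on an orthonormal basis of $\ker H_1$, and $I-(I+H)^{-1}\preceq I$ on its orthogonal complement, with $H=H_0+H_1$. The law of total variance gives
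$$\mathbb E\|\hat Z\|^2=\mathbb E\operatorname{tr}\big(I-(I+H_0+H_1)^{-1}\big)\le2^{-16}r.$$
Thus $\|\hat Z\|\le\sqrt r/64$ with probability at least $15/16$. The action $\tilde u$ is fixed given this history, and a Gaussian is at most its mean with probability $1/2$. Hence
$$\mathbb P\big(\tilde u^\top U^\top Z\le\sqrt r/64\big)\ge15/32.$$

The optimal mean is $a\|U^\top Z\|_1/\sqrt r$. Each coordinate of $U^\top Z$ has magnitude below $1/16$ with probability at most $1/16$. By Markov's inequality, more than half do so with probability at most $1/8$. Otherwise the optimal mean is at least $a\sqrt r/32$.

With $\Delta=a\sqrt r/64$, we conclude that
$$\mathbb P(\mathcal E\text{ holds and }\tilde u\text{ has gap at least }\Delta)\ge\tfrac{15}{32}-\tfrac18-2^{-20}\ge\tfrac14.$$

### D.3 Summing stages and inverting

Let $S_{b,j}$ count the internal updates of stage $(b,j)$. The budget gives $\mathbb E[S_T\mathbf 1_{\mathcal E}]\le S$, so
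$$\sum_{b,j}\mathbb P(\mathcal E,\ S_{b,j}>\kappa)\le\frac S{\kappa+1}\le\frac{BJ}8.$$
The last step uses $B(\kappa+1)\ge2^{-19}d/m$ and $J\ge2^{22}mS/d$. Therefore
$$\mathbb E[R_T\mathbf 1_{\mathcal E}]\ge N\Delta\Big(\frac{BJ}4-\frac{BJ}8\Big)\ge\frac{T\Delta}{16}=2^{-20}v^{-1}\sqrt{drJT}.$$
Worst-case expected regret is at least the left side. Since $r\ge q/2$, Proposition 2 follows. ∎

**Proof of Theorem 2.** Put $n=\log(T/d^2)$ and $\alpha=\delta/(2+\delta)$, so that $n\ge\alpha\log T$. Choose $x\ge2$ such that
$$2^{-21}e^{(x-1)/2}\sqrt{\alpha/(2x)}>C_{\rm reg}.$$
Take $T_0=e^{x/\alpha}$ and $J=\lfloor n/x\rfloor$. Then
$$J\ge\max\{1,n/(2x)\},\qquad J2^J\le e^{2J}\le e^n,\qquad(e^n/J)^{1/(2J)}\ge e^{(x-1)/2}.$$
Let $S$ be the learner's worst-case expected number of updates. If $J\ge2^{22}mS/d$, Proposition 2 gives regret exceeding $C_{\rm reg}\sqrt{dqT\log T}\ge C_{\rm reg}\sqrt{qT\gamma}$, a contradiction. Hence
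$$S>2^{-22}\frac{dJ}m\ge\frac{2^{-23}\alpha}{x}\cdot\frac{d\log T}m.\qquad∎$$

### D.4 Proof of Proposition 1

Form $B=\lfloor2S\rfloor+1$ consecutive blocks of $n=\lfloor T/B\rfloor$ rounds; we may assume $n\ge1$. First run the learner with two zero actions in every round and $N(0,1)$ noise. Some block has no internal update with probability at least $1/2$. For some sign $\sigma$, with probability at least $1/4$, that block is served by a single vector $w$ satisfying $\sigma e_1^\top w\le0$.

Now offer $(0,\sigma e_1)$ in that block, keep the other rounds unchanged, and set $\theta_\star=\sigma e_1$. Couple the seeds and noises of the two runs. On the preceding event, the rule keeps selecting the zero action, so the observations agree through the end of the block. Every round of the block then has regret one. The expected regret is at least $n/4\ge\frac14\lfloor T/(2S+1)\rfloor$. ∎
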